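\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Not}[Lem]{Notation}
\newtheorem{Prob}[Lem]{Problem}
\theoremstyle{remark}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Cost of Explicit Inversion in Phase Retrieval, and\\ an Asymptotic Form of Fr\"oberg's Conjecture for Quadrics}
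\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ideal regression recovers a signal in $\RR^n$ from $k\ge n+1$ magnitudes by linear algebra on a Macaulay matrix. We determine the degree which this matrix must have. For generic measurements of any rank it is of order $n^2/k$, from the identifiability threshold up to $k=n^2$. It equals $(1+o(1))\,n^2/(8k)$ when $n^{3/2}\ll k\ll n^2$, and the lower bounds hold for every design of the measurements. In the latter range we prove Fr\"oberg's conjecture on generic quadrics in all degrees outside a window of relative width $o(1)$. We also bound the least degree of an arbitrary closed inversion formula. It is of order $n^2/k$ for $2n\le k\le n^2$, and it is $2^{n/(k-n)}$ up to a factor $O(n)$ for smaller $k$.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $z\in\RR^n$, up to sign, given $k$ magnitudes $b_i=\|P_iz\|^2$. Linear reconstruction formulae exist when $k$ is about $n^2/2$ \cite{BBCE}, whereas $n+1$ generic measurements already determine a generic signal \cite{BCE,KE}. Kir\'aly and Ehler \cite{KE} proposed to bridge this gap by ideal regression \cite{IR}. One multiplies the measurement equations by monomials so as to reach a degree $D$, and reads the signal off the kernel of the resulting Macaulay matrix. This matrix has $\binom{n+D-1}{D}$ columns, so the cost is governed by $D$. The degree is not determined in \cite{KE}, where the experiments end at $n=10$. Three questions remain:
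\begin{description}
\item[(1)] In which degree does ideal regression terminate?
\item[(2)] Can that degree be lowered by raising the rank of the measurements, or by designing them?
\item[(3)] What is the least degree of any closed inversion formula?
\end{description}
The first two lead to an old problem in commutative algebra. Write
\begin{equation}\label{eq:F}
\frac{(1-t^2)^k}{(1-t)^n}=\sum_{d\ge0}F_d\,t^d .
\end{equation}
Fr\"oberg \cite{Fr} conjectured that the quotient by $k$ generic quadrics in $n$ variables has dimension $F_d$ in degree $d$ before the first non-positive coefficient, and vanishes from there on. The usual complexity estimates for overdetermined quadratic systems rest on this prediction \cite{BFS,Diem}. So one also has to ask:
\begin{description}
\item[(4)] Up to which degree is Fr\"oberg's prediction correct?
\end{description}

We answer all four questions up to constant factors, apart from a factor $O(n)$ in (3) for $k<2n$. For $n^{3/2}\ll k\ll n^2$ we answer (1), (2) and (4) with the sharp constant: the degree is $(1+o(1))\,n^2/(8k)$, generic rank-one measurements attain it, and no measurements do better. Here $a\ll b$ means $a/b\to0$.

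The lower bounds are the hard part. Specializing the quadrics can only enlarge the quotient, so a special system with a large quotient proves nothing about the generic one. One needs a system with no unexpected syzygies. We give two constructions. The first is explicit and sharp; its Koszul complex is obtained from a complex of vector bundles on a product of projective lines. The second is probabilistic and works for all $k\ge n$.

\subsection*{A short note on earlier work}
Fr\"oberg's conjecture is known for $k\le n+1$ \cite{St} and for $n\le3$ \cite{Fr,An}. For quadrics and arbitrary $k,n$ it is known in degrees at most three \cite{HL}; further cases are in \cite{Ne}. Counting the rows and columns of the Macaulay matrix gives only a lower bound of order $n/\sqrt k$ for (1). Hsieh and Kothari \cite{HK} refute random quadratic systems in degree $O(n^2/k)$ and give evidence that this order is optimal. We know of no earlier proof of the matching lower bound for Macaulay matrices, nor of the constant $1/8$ in either direction.

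Several ideas are borrowed. Splitting one tensor factor among its neighbours, as in Lemmata~\ref{Lem:fibre} and~\ref{Lem:fill}, follows the proof by He, Li, Sun and Zhang \cite{HLSZ} that Shearer's bound is tight for the quantum Lov\'asz local lemma. The underlying recursion is that of Heilmann and Lieb \cite{HeLi}. In that setting each pair of factors carries its own constraint; the passage to symmetric powers, where all pairs carry the same one, is the new step. The probabilistic construction uses a commutator identity of Bochner type, and a moment comparison in the manner of \cite{HT,BvH}.

We do not prove Fr\"oberg's conjecture itself, and for $k=O(n^{3/2})$ our lower bound is sharp only up to a constant. The bounds concern algebraic inversion. They do not apply to methods which use positivity \cite{CL} or lattice reduction \cite{SZB}.

\section{The Algebra of Ideal Regression}

\subsection{Algebraization and the Termination Degree}

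\begin{Prob}[Phase retrieval]
Let $n\ge3$ and $k\ge n+1$. Let $P_i\in\RR^{r_i\times n}$, $1\le i\le k$, be known, with $r_i\ge 1$, and put $q_i=X^\top P_i^\top P_iX$. Reconstruct $z\in\RR^n\setminus\{0\}$, up to sign, from the values $b_i=q_i(z)$.
\end{Prob}

\begin{Not}
We write $S=\CC[X_1,\dots,X_n]$ and $S_d$ for its part of degree $d$. For quadrics $q=(q_1,\dots,q_k)$ we put $h_q(d)=\dim (S/\langle q\rangle)_d$. \emph{Generic} means outside a proper algebraic subset of the parameter space. The letters $c,C$ denote positive absolute constants.
\end{Not}

To establish a Zariski open property for generic real $P_i$, one example suffices. It may be complex, because real points are Zariski dense. An example in which the $q_i$ are squares of linear forms serves for all ranks $r_i$, by adding rows of zeros.

Ideal regression eliminates the constant terms from the equations $q_i-b_i$ and works with
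$$I_z=\langle\, b_jq_i-b_iq_j\;:\;1\le i,j\le k\,\rangle .$$
This ideal is generated by fewer than $k$ quadrics, all vanishing at $z$. The kernel of its Macaulay matrix in degree $D$ is dual to $(S/I_z)_D$ and contains the vector $(z^\alpha)_{|\alpha|=D}$. Once the kernel is a line, it yields $z$ up to a scalar, which is then fixed by one non-zero measurement.

\begin{Def}
The \emph{termination degree} $\tau$ is the least $D\ge2$ with $\dim (S/I_z)_D=1$, or $\infty$ if there is none.
\end{Def}

\subsection{Regularity and Transfer Results}

In degree $d$, the Koszul complex of $q$ has terms $\Lambda^p\CC^k\otimes S_{d-2p}$. We denote its homology by $H_p(q)_d$.

\begin{Def}
The system $q$ is \emph{$D$-regular} if $H_p(q)_d=0$ for all $p\ge1$ and $d\le D$.
\end{Def}

\begin{Lem}\label{Lem:transfer}
\begin{description}
\item[(i)] $D$-regularity and the conditions $h_q(d)\le m$ are Zariski open.
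\item[(ii)] If $H_1(q)_d=0$ for $d\le D$, then $q$ and all its subsystems are $D$-regular. They remain so when variables are adjoined.
\item[(iii)] Suppose that a system $q^\circ$ of $k$ quadrics in $n$ variables is $D$-regular. Then $h_q(d)\ge h_{q^\circ}(d)=F_d$ for all $d\le D$ and all systems $q$ of $k$ quadrics in $n$ variables, over any field.
\end{description}
\end{Lem}
\begin{proof}
(i) These are lower bounds on ranks of matrices.

(ii) Let $q'$ arise by omitting a quadric. There is an exact sequence
$$H_p(q')_{d-2}\to H_p(q')_d\to H_p(q)_d\to H_{p-1}(q')_{d-2}.$$
Induction on $d$ gives $H_1(q')_d=0$ for $d\le D$. Induction on $k$ then gives the vanishing for $p\ge2$. Adjoining variables tensors the homology with a polynomial ring.

(iii) $F_d$ is the Euler characteristic of the Koszul complex in degree $d$. By (i) it is the generic value of $h_q(d)$. The rank of the Macaulay matrix with indeterminate coefficients over $\mathbb Z$ can only drop under specialization to a field.
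\end{proof}

\subsection{Hilbert Functions of Quadrics}

The following two theorems are our main results.

\begin{Thm}\label{Thm:lower}
Let $D\ge2$, and assume one of the conditions
\begin{description}
\item[(a)] $\sqrt{8kD}+D(D+1)\le n$;
\item[(b)] $k\ge n$ and $D\le c\,n^2/k$.
\end{description}
Then $k$ generic quadrics in $n$ variables are $D$-regular. In case (b), so are the squares of $k$ generic linear forms. Moreover, every system $q$ of $k$ quadrics in $n$ variables, over any field, satisfies
$$h_q(d)\ \ge\ F_d\ \ge\ \binom{\lceil n/2\rceil+d-1}{d}\qquad\text{for all } d\le D.$$
\end{Thm}
\begin{proof}
In case (a), take $T=\lceil\sqrt{2k/D}\,\rceil$ in Proposition~\ref{Prop:explicit} in the appendix. This gives a $D$-regular system of at least $k$ quadrics in at most $\sqrt{8kD}+D(D+1)$ variables. They all vanish when certain $DT\le n/2$ of the variables are set to zero. In case (b), apply Proposition~\ref{Prop:random} in $\lfloor n/2\rfloor$ variables.

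In both cases Lemma~\ref{Lem:transfer}~(ii) yields a $D$-regular system $q^\circ$ of $k$ quadrics in $n$ variables which vanishes on a linear space of dimension $\lceil n/2\rceil$. Hence $h_{q^\circ}(d)$ is at least the stated binomial coefficient. Now apply Lemma~\ref{Lem:transfer}~(i) and (iii).
\end{proof}

\begin{Thm}\label{Thm:upper}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $C_\varepsilon n\le k\le n^2/C_\varepsilon$, then the squares of $k$ generic linear forms generate all forms of degree at least $(1+\varepsilon)\,n^2/(8k)$. So do $k$ generic quadrics.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{Cor}[Asymptotic Fr\"oberg conjecture]
Fix $0<\varepsilon<1$ and let $n^{3/2}\ll k\ll n^2$. For large $n$, the Hilbert function of $k$ generic quadrics agrees with Fr\"oberg's prediction in every degree $d$ with
$$\Big|\,d-\frac{n^2}{8k}\Big|\ \ge\ \varepsilon\,\frac{n^2}{8k}.$$
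It equals $F_d>0$ below this window and zero above it.
\end{Cor}
\begin{proof}
Below the window $d(d+1)=o(n)$, so Theorem~\ref{Thm:lower}~(a) applies. Above it Theorem~\ref{Thm:upper} applies, and it remains to check that the prediction is zero there.

Differentiating \eqref{eq:F} gives $(d+1)F_{d+1}=nF_d-(2k-n-d+1)F_{d-1}$. While the coefficients are positive, the numbers $y_d=dF_d/(nF_{d-1})$ therefore lie in $(0,1]$ and obey
$$y_{d+1}=1-\lambda_d/y_d,\qquad \lambda_d=d(2k-n-d+1)/n^2 .$$
For $1+\varepsilon/2\le 8kd/n^2\le1+\varepsilon$ we have $\lambda_d\ge1/4+\varepsilon/10$. Then $y_d-y_{d+1}\ge2\sqrt{\lambda_d}-1$ is bounded below by a positive constant. The number of such $d$ tends to infinity, so one of these coefficients is non-positive.
\end{proof}

Together with Theorem~\ref{Thm:lower}~(b), this answers question (4).

\subsection{The Degree of Ideal Regression}

\begin{Thm}\label{Thm:tau}
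\begin{description}
\item[(i)] For all measurements and all signals, $\tau\ge c\,n^2/k$. If $k\gg n^{3/2}$, then $\tau\ge(1-o(1))\,n^2/(8k)$.
\item[(ii)] For generic measurements of any ranks and a generic signal, $\tau\le\min\{n+1,\ 6n^2/k+2\}$. If $n\ll k\ll n^2$, then $\tau\le(1+o(1))\,n^2/(8k)$.
\end{description}
\end{Thm}
\begin{proof}
(i) For every $D$ covered by Theorem~\ref{Thm:lower}, we have $\dim(S/I_z)_D>1$.

(ii) The condition $\dim(S/I_z)_D\le1$ is open in $(P_1,\dots,P_k,z)$, so examples suffice. Additional measurements do no harm.

First take $z=(1,\dots,1)$, the squares $X_1^2,\dots,X_n^2$, and $\ell^2$ with $\ell=\sum_i X_i$. The quadrics $X_i^2-X_1^2\in I_z$ cut out $2^{n-1}$ reduced projective points, with Hilbert series $(1+t)^{n-1}/(1-t)$. In each degree at least $n-1$, the quotient is thus the space of all functions on these points. The quadric $\ell^2-n^2X_1^2\in I_z$ vanishes at exactly one of them. Hence $\tau\le n+1$, which also settles the bound $6n^2/k+2$ for $k\le 6n$.

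Next take $z=(1,0,\dots,0)$ and the $2n-1$ squares $X_1^2$, $X_i^2$, $(X_1+X_i)^2$ with $i\ge2$. Then $X_1X_i\in I_z$. All further measurements in $X_2,\dots,X_n$ lie in $I_z$ as well. If they generate all forms of degree $D$ in these variables, then $\tau\le D$. Theorem~\ref{Thm:upper} now gives the asymptotic bound.

For arbitrary $k\ge6n$, divide $X_2,\dots,X_n$ evenly into $B=\lceil n^2/k\rceil$ groups, and span the quadrics of each group by squares. This takes at most $n^2/(2B)+n\le k-2n$ squares and generates all forms of degree $B+1$.
\end{proof}

This answers questions (1) and (2). In particular, the Macaulay matrix has polynomial size for generic measurements if and only if $k=\Omega(n^2)$. It has exponential size for every design with $k=O(n)$.

\begin{Rem}
Keeping the constant terms does not help if $q$ is $D$-regular. Suppose that the top degree cancels in $\sum_i f_i(q_i-b_i)$, where $\deg f_i\le D-2$. The leading parts then form a Koszul syzygy of the $q_i$, and subtracting the corresponding syzygy of the $q_i-b_i$ lowers $\max_i\deg f_i$. So no degree ever falls. A Gr\"obner basis computation confined to degrees at most $D$ finds no equation of degree at most two outside the span of the given ones.
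\end{Rem}

\section{Closed Inversion Formulae}

We now allow formulae of any origin, with coefficients depending arbitrarily on the $P_i$.

\begin{Def}
An \emph{inversion formula} of degree $d$ is a tuple $\Psi=(\Psi_1,\dots,\Psi_n)$ of forms of degree $d$ in $b_1,\dots,b_k$, such that $\Psi(q(z))$ is a non-zero multiple of $z$ for generic $z$. We write $\delta$ for the least such degree, and $\rho$ for the least degree of a non-zero form $R$ with $R(q_1,\dots,q_k)=0$.
\end{Def}

\begin{Lem}\label{Lem:relation}
For generic measurements, $(\rho-1)/2\le\delta\le\rho$.
\end{Lem}
\begin{proof}
On an open set of measurements, the relations of degree $\rho$ form a vector bundle. So $R$ can be chosen locally as a holomorphic function of the $P_i$. By minimality, $(\partial R/\partial b_j)(q)\ne0$ for some $j$. Differentiating $R(q(z))=0$ with respect to the first row $a$ of $P_j$ gives
$$(\nabla_aR)(q(z))=-2\,(a^\top z)\,\frac{\partial R}{\partial b_j}(q(z))\;z .$$
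Here $\nabla_a$ acts on the coefficients of $R$. Thus $\nabla_aR$ is an inversion formula of degree $\rho$.

Conversely, let $\Psi$ have degree $\delta$. The forms $b_iq_j(\Psi(b))-b_jq_i(\Psi(b))$ are relations of degree $2\delta+1$, and $q\circ\Psi\neq0$. If all these forms were zero, a generic $b\in\CC^k$ would be proportional to $q(\Psi(b))\ne0$. It would then lie in $q(\CC^n)$, contradicting $k>n$.
\end{proof}

\begin{Thm}
For generic measurements of any ranks:
\begin{description}
\item[(i)] If $2n\le k\le n^2$, then $c\,n^2/k\le\delta\le C\,n^2/k$.
\item[(ii)] If $k=n+m$ with $1\le m\le n$, then $2^{\lfloor (n-1)/m\rfloor-1}\le\delta\le 2n\cdot2^{n/m}$.
\end{description}
\end{Thm}
\begin{proof}
By Lemma~\ref{Lem:relation}, and since $\delta$ is a positive integer, it suffices to bound $\rho$.

A relation of degree $d$ exists as soon as $\binom{k+d-1}{d}>\binom{n+2d-1}{2d}$. With $m=k-n$, the left side is at least $(1+d/k)^m\binom{n+d-1}{d}$, and the right side is at most $2^{n-1}\binom{n+d-1}{d}$. So $\rho\le\lceil k(2^{n/m}-1)\rceil$. This proves the upper bound in (ii), and gives $\rho=O(n)$ for $k\ge2n$. If $2d\le n$, the two sides are at least $(k/d)^d$ and at most $(3n/d)^{2d}$. Hence $d=\lfloor9n^2/k\rfloor+1$ works whenever it is at most $n/2$, and otherwise $\rho=O(n)$ suffices for (i).

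A minimal relation gives $\sum_j f_j\nabla q_j=0$ with $f_j=(\partial R/\partial b_j)(q)$. These $f_j$ have degree $2\rho-2$ and are not all zero. The second assertion of Proposition~\ref{Prop:random}, which is an open condition, gives the lower bound in (i).

For the lower bound in (ii), choose disjoint sets $J_1,\dots,J_m\subseteq\{2,\dots,n\}$ of size $\beta=\lfloor(n-1)/m\rfloor$. Measure $X_1^2,\dots,X_n^2$ and the squares $(X_1+\sum_{i\in J_j}X_i)^2$. For generic $z$, sign changes of $z_2,\dots,z_n$ fix the first $n$ values and move the last $m$ through a product of $m$ sets of size $2^\beta$. No non-zero polynomial of degree less than $2^\beta$ vanishes on such a product. So $\rho\ge2^\beta$ in this example, and hence generically.
\end{proof}

This answers question (3). At the identifiability threshold, every inversion formula has degree at least $2^{n-2}$. Polynomial degree is possible if and only if $k-n=\Omega(n/\log n)$.

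\appendix
\section{Algebraic and Probabilistic Fundamentals}

\subsection{Acyclic Complexes of Vector Bundles}

A complex in degrees $p\ge0$ is \emph{acyclic} if its homology vanishes for $p\ge1$. We use the following case of the acyclicity lemma of Peskine and Szpiro \cite{PS}. Let $0\to L_\gamma\to\dots\to L_0$ be a complex of finite free modules over a regular local ring of dimension $\gamma$. If its homology in positive degrees has finite length, then it is acyclic.

\begin{Lem}\label{Lem:acyclic}
Let $\calM$ be a bounded complex of vector bundles, in degrees $p\ge 0$, on a smooth complex variety $Y$. Let $Z_p$ be the closed set of points $y$ at which the fibre complex $\calM(y)$ has $H_p\neq0$. If $\operatorname{codim}Z_p\ge p$ for all $p\ge1$, then $\calM$ is acyclic. If moreover the $\calM_p$ have no higher cohomology, then the complex of global sections is acyclic.
\end{Lem}
\begin{proof}
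Suppose that the positive homology of $\calM$ has non-empty support. Let $\eta$ be the generic point of a component, of codimension $\gamma$. Over $\calO_{Y,\eta}$, the complex is homotopy equivalent to a minimal free complex with ranks $\dim H_p(\calM(\eta))$. These vanish for $p>\gamma$, since $\eta\notin Z_p$. The positive homology has finite length, so it is zero by the acyclicity lemma. This is a contradiction.

Let $\mathcal B_p$ be the image of $\calM_{p+1}$ in $\calM_p$. The sequences $0\to\mathcal B_p\to\calM_p\to\mathcal B_{p-1}\to0$ are exact for $p\ge1$. By descending induction, no $\mathcal B_p$ has higher cohomology. So these sequences stay exact on global sections.
\end{proof}

\subsection{A Restricted Isometry Property for Projections}

A \emph{Gaussian vector} will mean a circularly symmetric complex Gaussian vector in $\CC^n$ with covariance $I/n$. Inner products are conjugate-linear in the first argument. Let $\Gamma_K$ be the Gram matrix of $K$ independent Gaussian vectors. We use the standard estimates \cite[Chapters 3 and 4]{Ve}:
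\begin{description}
\item[(G1)] For fixed $t>0$, a Gaussian vector $g$ has $|\,\|g\|^2-1|\le t$ with probability $1-e^{-\Omega(n)}$.
\item[(G2)] For $K\ge n$, we have $\|\Gamma_K\|\le CK/n$ with probability $1-e^{-\Omega(n)}$.
\item[(G3)] For $p\ge1$ and $K+p\le n$, we have $(\EE\|\Gamma_K-I\|^p)^{1/p}\le C\sqrt{(K+p)/n}$.
\end{description}

\begin{Lem}\label{Lem:rip}
Let $\Pi_1,\dots,\Pi_k$ be orthogonal projections on an $N$-dimensional Hilbert space, with $\|\sum_j\Pi_j\|\le K$ for an integer $K$. Let $g_1,\dots,g_k$ be independent Gaussian vectors, and let $Y$ be the block matrix with blocks $(\ip{g_i}{g_j}-\delta_{ij})\Pi_i\Pi_j$. Then, for even $p$,
$$\EE\Tr Y^p\le N\,\EE\Tr(\Gamma_K-I)^p .$$
\end{Lem}
\begin{proof}
With cyclic indices,
$$\Tr Y^p=\sum_{j_1,\dots,j_p}\ \prod_{r=1}^p\big(\ip{g_{j_r}}{g_{j_{r+1}}}-\delta_{j_rj_{r+1}}\big)\ \Tr(\Pi_{j_1}\cdots\Pi_{j_p}).$$
Apply Wick's formula to the scalar product over $r$. Subtracting the $\delta$'s removes exactly the pairings which join the two vectors of one factor. The expectation is therefore $\sum_\pi w_\pi\mathbf 1[j\sim\pi]$. Here $\pi$ runs over the partitions of $\{1,\dots,p\}$, the notation $j\sim\pi$ means that $j$ is constant on the blocks of $\pi$, and $w_\pi\ge0$ depends only on $\pi$ and $n$. The same expansion gives $\EE\Tr(\Gamma_K-I)^p=\sum_\pi w_\pi K^{|\pi|}$. It thus suffices to show
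$$\Big\|\sum_{j\sim\pi}\Pi_{j_1}\cdots\Pi_{j_p}\Big\|\le K^{|\pi|}.$$

We write this sum as a product of $p$ operators. A singleton block contributes $\sum_j\Pi_j$, of norm at most $K$. Every other block receives its own auxiliary tensor factor $\CC^k$. This factor is created at the rightmost position of the block by $\sum_je_j\otimes\Pi_j$, and removed at the leftmost position by the adjoint. Both have norm at most $\sqrt K$. At the other positions of the block we apply the projection $\sum_je_je_j^*\otimes\Pi_j$. Multiplying the norms proves the claim.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{An Explicit Regular System}

\begin{Prop}\label{Prop:explicit}
Let $D,T\ge1$. Take variables $u_{a,l}$ for $0\le a<T$, $0\le l<D$, and $v_{\alpha,b}$ for $1\le\alpha\le D$, $0\le b<T+D-1$. Then the $DT(T+1)/2$ quadrics
\begin{equation}\label{eq:explicit}
\sum_{l=0}^{D-1}\big(u_{a,l}\,v_{\alpha,b+l}+u_{b,l}\,v_{\alpha,a+l}\big),\qquad 1\le\alpha\le D,\quad 0\le a\le b<T,
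\end{equation}
in these $D(2T+D-1)$ variables are $D$-regular.
\end{Prop}

The proof uses a multilinear version of the Koszul complex.

\begin{Def}
Let $J$ be a finite set. Suppose given a vector space $V_i$ for each $i\in J$, and a linear map $\omega_{ij}:W_{ij}\to V_i\otimes V_j$ for each unordered pair. The \emph{matching complex} has terms
$$M_p=\bigoplus_{\mu}\ \Lambda^p\CC^\mu\otimes\bigotimes_{\{i,j\}\in\mu}W_{ij}\otimes\bigotimes_{i\text{ unmatched}}V_i ,$$
where $\mu$ runs over the sets of $p$ disjoint pairs in $J$. The differential is the alternating sum of the maps which remove a pair $\{i,j\}$ from $\mu$ and apply $\omega_{ij}$.
\end{Def}

Let $U$ and $E$ have bases $u_0,\dots,u_{D-1}$ and $v_1,\dots,v_D$, and put $u(t)=\sum_lt^lu_l$. Given numbers $t_i$, $i\in J$, let $M(J)$ be the matching complex with $V_i=U\oplus E$, $W_{ij}=E$ and
\begin{equation}\label{eq:omega}
\omega_{ij}(v)=u(t_j)\otimes v+v\otimes u(t_i)\ \in\ V_i\otimes V_j .
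\end{equation}
This rule is unchanged when the roles of $i$ and $j$ are exchanged.

\begin{Lem}\label{Lem:fibre}
If $|J|\le D$ and the $t_i$ are distinct, then $M(J)$ is acyclic.
\end{Lem}
\begin{proof}
For $i\in J$, let $M(J;i)$ be the matching complex obtained on replacing $V_i$ by its quotient $V_i/E=U$. There is an exact sequence of complexes
\begin{equation}\label{eq:ses}
0\to E\otimes M(J\setminus i)\to M(J)\to M(J;i)\to0 .
\end{equation}
We prove that $M(J)$ and all $M(J;i)$ are acyclic, by induction on $|J|$. This is trivial for $|J|\le1$.

In $M(J;i)$, the map of the pair $\{i,j\}$ is $v\mapsto u(t_j)\otimes v$. The Vandermonde vectors $u(t_j)$, $j\ne i$, are independent. Extend them to a basis of $U$. Then $M(J;i)$ is a direct sum of complexes, one for each basis vector.

Each added basis vector contributes a copy of $M(J\setminus i)$. The summand of $u(t_j)$ consists of the terms in which $i$ is unmatched and carries $u(t_j)$, and of those in which $i$ is matched with $j$. It is the mapping cone of the inclusion
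$$E\otimes M(J\setminus\{i,j\})\to M(J\setminus i),$$
so it has the homology of the quotient $M(J\setminus i;j)$. All summands are acyclic by induction. Hence $M(J;i)$ is acyclic, and by \eqref{eq:ses} so is $M(J)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:explicit}]
Fix $d\le D$, and put $J=\{1,\dots,d\}$ and $Y=(\PP^1)^J$. On $\PP^1$ and on $\PP^1\times\PP^1$, respectively, consider
$$\calV=\big(U\otimes\calO(T-1)\big)\oplus\big(E\otimes\calO(T+D-2)\big),\qquad \calW=E\otimes\calO(T-1,T-1).$$
Since $u(t)$ is a section of $U\otimes\calO(D-1)$, formula \eqref{eq:omega} defines a map $\calW\to\calV\boxtimes\calV$. The matching construction gives a complex $\calM$ of vector bundles on $Y$. Its terms are sums of line bundles of non-negative multidegree, so they have no higher cohomology.

\emph{Step 1: the hypothesis of Lemma~\ref{Lem:acyclic}.} Let $Z$ be an irreducible component of $Z_p$, of codimension $\gamma$. Some $d-\gamma$ of the coordinates are algebraically independent on $Z$. Let $J'\subseteq J$ index them. The projection $Z\to(\PP^1)^{J'}$ is dominant, and it is surjective because $Z$ is projective. So there is a point $y\in Z$ whose coordinates in $J'$ are finite and distinct.

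Filter $\calM(y)$ by the number of pairs in $\mu$ which meet $J\setminus J'$. The associated graded complex is a direct sum over the possible sets $\mu_0$ of such pairs. As the pairs are disjoint, $|\mu_0|\le\gamma$. The summand of $\mu_0$ is a vector space tensored with $M(J'')$ and shifted by $|\mu_0|$, where $J''$ is the part of $J'$ not covered by $\mu_0$. By Lemma~\ref{Lem:fibre}, it has homology only in degree $|\mu_0|$. Hence $\calM(y)$ has no homology in degrees above $\gamma$. Since $y\in Z_p$, we get $\gamma\ge p$.

\emph{Step 2: global sections.} By Lemma~\ref{Lem:acyclic}, $H^0(Y,\calM)$ is acyclic. By the K\"unneth formula, it is the matching complex in which every $V_i$ is $V=H^0(\calV)$ and every $W_{ij}$ is $H^0(\calW)$. A basis of $V$ is given by $u_{a,l}=t^au_l$ and $v_{\alpha,b}=t^bv_\alpha$. A basis of $H^0(\calW)$ is given by $s^at^bv_\alpha$ with $a,b<T$, where $s,t$ are the two coordinates.

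\emph{Step 3: symmetrization.} The symmetric group of $J$ acts on this complex, and taking coinvariants is exact over $\CC$. The group permutes the matchings of size $p$ transitively. The stabilizer of a matching may swap the two members of any pair, permute the unmatched elements, and permute the pairs. The last operation acts on $\Lambda^p\CC^\mu$ by its sign. The coinvariants of the $p$-th term are therefore
$$\Lambda^pW\otimes\operatorname{Sym}^{d-2p}V,$$
where $W$ is the space of coinvariants of $H^0(\calW)$ under $s\leftrightarrow t$. The induced differential is the Koszul differential of $W\to\operatorname{Sym}^2V$. The classes of $s^at^bv_\alpha$, $a\le b$, form a basis of $W$, and \eqref{eq:omega} sends them to the quadrics \eqref{eq:explicit}. So their Koszul complex is acyclic in degree $d$.
\end{proof}

\subsection{Regularity of Random Squares}

\begin{Prop}\label{Prop:random}
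There is an absolute $c_1>0$ such that for $k\ge n$ and $2\le D\le c_1n^2/k$, the squares $q_j$ of $k$ generic linear forms in $n$ variables are $D$-regular. Moreover, $\sum_jf_j\nabla q_j=0$ has no non-zero solution with $\deg f_j<D$ for all $j$.
\end{Prop}
\begin{proof}
Both properties are open, so one example suffices. Taking $c_1$ small forces $n$ to be large, $k\le n^2$ and $D\le c_1n$.

Give $S$ the inner product in which the monomials are orthogonal and $\|X^\alpha\|^2=\alpha!$. For $a\in\CC^n$, multiplication by $\ell_a=\sum_i a_iX_i$ has adjoint $\partial_a=\sum_i\bar a_i\,\partial/\partial X_i$, and $[\partial_a,\ell_b]=\ip ab$. In particular,
\begin{equation}\label{eq:fock}
\|a\|^2\|f\|^2\le\|\ell_af\|^2\le D\,\|a\|^2\|f\|^2\qquad\text{if }\deg f<D.
\end{equation}
For tuples $g,h$ of $k$ vectors and a tuple $f$ of $k$ polynomials of degree less than $D$, put
$$B(g,h;f)=\sum_{i\ne j}\ip{g_i}{g_j}\,\ip{\ell_{h_i}f_i}{\ell_{h_j}f_j}.$$

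\emph{Step 1: independent vectors.} Let all $g_j,h_j$ be independent Gaussian vectors. We claim that with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eq:decoupled}
|B(g,h;f)|\le\tfrac1{200}\sum_j\|\ell_{h_j}f_j\|^2\qquad\text{for all }f.
\end{equation}
Work in the space $S_{\le D}$, of dimension $N=\binom{n+D}{D}$. Let $\Pi_j$ be the orthogonal projection onto the multiples of $\ell_{h_j}$, and let $\hat h_j=h_j/\|h_j\|$. In unitary coordinates with $\ell_{\hat h_j}=X_1$, the operator $\ell_{\hat h_j}\partial_{\hat h_j}$ multiplies each monomial by its exponent of $X_1$. It therefore dominates $\Pi_j$. The sum of these operators is the derivation induced by the matrix $\sum_j\hat h_j\hat h_j^*$. By (G1) and (G2), with probability $1-e^{-\Omega(n)}$,
$$\Big\|\sum_j\Pi_j\Big\|\le D\,\Big\|\sum_j\hat h_j\hat h_j^*\Big\|\le K:=\lceil CkD/n\rceil .$$

Fix a small $\eta>0$, and choose $c_1$ so small that $K\le\eta n$ and $\log(NK)\le\eta n$. Condition on $h$, and apply Lemma~\ref{Lem:rip} and (G3) with $p=2\lceil\eta n\rceil$. This gives $(\EE\|Y\|^p)^{1/p}\le C'\sqrt\eta$ with $C'$ absolute. For small $\eta$, Markov's inequality yields $\|Y\|\le1/400$ except with probability $e^{-p}$. Deleting the diagonal blocks at most doubles the norm. Evaluating the resulting form at $(\ell_{h_j}f_j)_j$ proves \eqref{eq:decoupled}.

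\emph{Step 2: equal vectors.} Let $Z\ge0$ be the least number such that \eqref{eq:decoupled} holds with $Z\sum_j\|f_j\|^2$ added on the right. Then $Z=0$ with probability $1-e^{-\Omega(n)}$. By \eqref{eq:fock} and Cauchy--Schwarz, always $Z\le D\sum_j\|g_j\|^2\|h_j\|^2$. Hence $\EE Z=o(1)$.

The vectors $a_j=(g_j+h_j)/\sqrt2$ and $a'_j=(g_j-h_j)/\sqrt2$ are again independent and Gaussian. Fix a value of $a$ for which $\EE[Z\mid a]\le1/200$ and $0.99\le\|a_j\|^2\le1.01$ for all $j$. Write $\ell_j=\ell_{a_j}$ and $\partial_j=\partial_{a_j}$.

Circular symmetry gives $\EE\,a_j'\otimes a_j'=0$, so $\EE[g_j\otimes h_j\mid a]=\frac12a_j\otimes a_j$. Only distinct indices occur in $B$. Thus, for every fixed $f$,
$$\EE[B(g,h;f)\mid a]=\tfrac14B(a,a;f).$$
Also $\EE\|\ell_{a'_j}f_j\|^2\le(1+D/n)\|f_j\|^2$, whence $\EE[\|\ell_{h_j}f_j\|^2\mid a]\le\frac12\|\ell_jf_j\|^2+\|f_j\|^2$. Take conditional expectations in the inequality defining $Z$ and use \eqref{eq:fock}. We obtain
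$$|B(a,a;f)|\le\tfrac1{10}\sum_j\|\ell_jf_j\|^2\qquad\text{for all }f.$$

Put $G_{ij}=\ip{a_i}{a_j}$. Adding the diagonal terms gives
\begin{equation}\label{eq:jac}
\Big\|\sum_ja_j\otimes\ell_jf_j\Big\|^2=\sum_{i,j}G_{ij}\ip{\ell_if_i}{\ell_jf_j}\ \ge\ 0.88\sum_j\|f_j\|^2 .
\end{equation}
As $\nabla\ell_j^2=2\ell_ja_j$, this proves the second assertion. For constant $f_j$, the bound on $B$ shows that the positive semidefinite matrix $(G_{ij}^2)$ has norm at most $1.13$.

\emph{Step 3: syzygies.} Let $d\le D$. Represent a class in $H_1(q)_d$ by a syzygy $\sum_j\ell_j^2f_j=0$ which is orthogonal to the Koszul syzygies. Orthogonality means $\partial_i^2f_j=\partial_j^2f_i$ for all $i,j$. The commutation rule gives
$$\partial_i^2\ell_j^2=\ell_j^2\partial_i^2+4G_{ij}\,\partial_i\ell_j-2G_{ij}^2 .$$
Therefore, by \eqref{eq:jac},
\begin{align*}
0=\Big\|\sum_j\ell_j^2f_j\Big\|^2
&=\sum_{i,j}\|\partial_i^2f_j\|^2+4\sum_{i,j}G_{ij}\ip{\ell_if_i}{\ell_jf_j}-2\sum_{i,j}G_{ij}^2\ip{f_i}{f_j}\\
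&\ge(3.52-2.26)\sum_j\|f_j\|^2 .
\end{align*}
So $f=0$, and Lemma~\ref{Lem:transfer}~(ii) completes the proof.
\end{proof}

\subsection{Generating All Forms}\label{app:upper}

We say that subspaces $W_{ij}\subseteq V_i\otimes V_j$ \emph{fill} $V_1\otimes\dots\otimes V_m$ if, after tensoring each with the remaining factors, they span it.

\begin{Lem}\label{Lem:fill}
Let $\theta>1/4$ be rational. For every sufficiently large $s$ there is $r_0$ with the following property. Let $V_1,\dots,V_s$ have dimension $r$, a multiple of $r_0$. If each $W_{ij}$ is spanned by $\theta r^2/s$ generic decomposable tensors, then the $W_{ij}$ fill $V_1\otimes\dots\otimes V_s$.
\end{Lem}
\begin{proof}
Put $\kappa=\theta/s$ and $x_s=1$. If $x_m\le\kappa(m-1)$, stop. Otherwise put
$$x_{m-1}=1-\kappa(m-1)/x_m\in(0,1).$$
Fix $\theta'\in(1/4,\theta)$. While $\kappa(m-1)\ge\theta'$, each step lowers $x_m$ by at least $2\sqrt{\theta'}-1>0$. The number of $m\le s$ with $\kappa(m-1)\ge\theta'$ grows with $s$. So for large $s$, the recursion stops at some $m_0\ge2$. All $x_m$ are rational, and we choose $r_0$ so that all dimensions below are integers.

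We show by ascending induction on $m\ge m_0$ that $\kappa r^2$ generic decomposable tensors per pair fill a product of $m$ factors of dimensions $x_mr,r,\dots,r$. Filling is an open condition, so we may specialize. Split the first factor as $V_1=\bigoplus_{j=2}^mU_j$, with $\dim U_j=x_mr/(m-1)$.

If $m=m_0$, then $\dim(U_j\otimes V_j)\le\kappa r^2$, and the spaces $W_{1j}=U_j\otimes V_j$ already fill.

If $m>m_0$, take $W_{1j}=U_j\otimes V_j'$, where $V_j'\subseteq V_j$ has dimension $\kappa(m-1)r/x_m$. This space is spanned by $\kappa r^2$ decomposable tensors. The quotient of the product by the $W_{1j}$ is
$$\bigoplus_{j=2}^m\ U_j\otimes(V_j/V_j')\otimes\bigotimes_{i\ne1,j}V_i ,$$
and $\dim V_j/V_j'=x_{m-1}r$. Generic decomposable tensors for the other pairs project to generic decomposable tensors. By induction, they fill each of the finitely many summands. The case $m=s$ is the lemma.
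\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:upper}]
By Lemma~\ref{Lem:transfer}~(i), one system of at most $k$ squares suffices. Choose $\theta$ and $s$ as in Lemma~\ref{Lem:fill}, with $\theta/2+1/s\le(1+\varepsilon/2)/8$.

A \emph{block} consists of $s^2$ groups of $r$ variables, where $r_0$ divides $r$. In each group, take $r(r+1)/2$ squares spanning all its quadrics. For each pair of groups, take $\theta r^2/s$ squares $(\ell+\ell')^2$, where $\ell$ and $\ell'$ are generic linear forms in the two groups. The ideal then contains all these products $\ell\ell'$.

This ideal contains every monomial of degree $s$ in the block. This is clear if two factors of the monomial come from one group. Otherwise the monomial lies in the tensor product of $s$ distinct groups, and Lemma~\ref{Lem:fill} applies. The number of squares in a block is at most
$$s^2r^2+\tfrac12\theta s^3r^2\ \le\ \frac{1+\varepsilon/2}{8s}\,(s^2r)^2 .$$

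Put $D=\lceil(1+\varepsilon)n^2/(8k)\rceil$ and take $L=\lfloor D/s\rfloor$ blocks. Let $r$ be the least multiple of $r_0$ with $Ls^2r\ge n$, and set the surplus variables to zero. A monomial of degree $D\ge Ls$ has degree at least $s$ in some block, so it lies in the ideal.

As $C_\varepsilon\to\infty$, both $D$ and $n/D$ tend to infinity uniformly in the permitted range of $k$. Hence $Ls=(1+o(1))D$ and $Ls^2r=(1+o(1))n$. The total number of squares is at most
$$\frac{1+\varepsilon/2}{8Ls}\,(Ls^2r)^2=(1+o(1))\,\frac{(1+\varepsilon/2)\,n^2}{8D},$$
which is at most $k$ once $C_\varepsilon$ is large.
\end{proof}

\end{document}
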